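# Parametric complexity of the multi-source Weber problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the $m$ demand points of a multi-source Weber problem with $k\ge2$ facilities move in $\mathbb R^n$ with constant velocities and remain pairwise distinct. We ask how many allocations are needed, in the worst case, to have an optimal one at every moment. On the line the answer is $\Theta(m^{\lceil\log_2k\rceil})$ for each fixed $k$, already for unit weights. For fixed $n\ge3$ and $k$, the exponent of $m$ lies between $(n-2)(k-1)$ and $nk+1$. In the plane it is at least a constant multiple of $k^{\log_32}$ for $k\ge22$, and so grows faster than $\sqrt k$. The lower bounds for $n\ge2$ use unequal weights, but only one demand point has to move. All the lower bounds also hold for the number of discontinuities of the global solution map.

*2020 Mathematics Subject Classification.* 90B85, 90C26, 90C31, 68U05.

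*Key words and phrases.* Multi-source Weber problem, parametric complexity, global solution map, lower semicontinuity, optimal value function, moving demand points.

## 1. Introduction

Consider $m$ weighted demand points in $\mathbb R^n$, each served by the nearest of $k$ facilities. The *multi-source Weber problem* (MWP) asks for the facility locations that minimize the total weighted Euclidean distance. It is also called the location-allocation problem [3] or the Euclidean $k$-median problem. Its global and local solutions are studied in [4] and [5].

Cuong, Wen, Yao and Yen [6] began the stability analysis of the MWP. They proved that the optimal value function is locally Lipschitz, and the global solution map upper semicontinuous, wherever the demand points are pairwise distinct. By moving one demand point along a segment, they also showed that lower semicontinuity can fail [6, Example 4.2]. Results of this type have since been obtained for generalized Weber problems [11, 12]. Work on moving points has considered stable approximate solutions [7] and clusterings that are kept fixed during the motion [8].

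These results leave open how often the exact solution can change. We study this question for the simplest perturbations, the segments in the space of pairwise distinct data. Let $P_n(m,k)$ be the worst-case number of allocations needed to solve all the problems on such a segment (Definition 2.2). We prove the following.

- **The line.** Put $L=\lceil\log_2k\rceil$. For $k\ge2$ and $m\ge28kL$,
$$\Big\lfloor\frac m{28kL}\Big\rfloor^{L}\le P_1(m,k)\le(2m)^L .$$
The lower bound uses unit weights. For infinitely many $m$ and suitable $k$, one needs $m^{\Omega(\log m)}$ allocations even on segments arbitrarily close to the equally spaced data $(1,\dots,m)$.

- **The plane.** For $k\ge22$ and $m\ge28k$,
$$P_2(m,k)\ge\Big\lfloor\frac m{14k}\Big\rfloor^{(k/66)^{\log_32}}.$$

- **Dimension $n\ge3$.** For $k\ge2$ and $m\ge2nk^2$,
$$\Big\lfloor\frac m{nk^2}\Big\rfloor^{(n-2)(k-1)}\le P_n(m,k)\le(100mk)^{nk+1}.$$

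Each construction that needs $N$ allocations also has at least $N-1$ points where the global solution map is not lower semicontinuous. For $n\ge2$ the constructions use suitably chosen weights and a single moving demand point, and the optimal value has $N$ separated local minima. Thus, in a weighted planar MWP, moving one customer along a segment can make the optimal cost fall and rise $2^{\Omega(m^{0.63})}$ times.

We know of no earlier bounds of this kind for the MWP. The closest results concern shortest paths in a graph with $\nu$ vertices whose edge lengths are affine in a parameter. Gusfield [10] bounded the number of breakpoints by $\nu^{O(\log\nu)}$, and our upper bound on the line is his halving argument. Carstensen [1] proved a lower bound $\nu^{\Omega(\log\nu)}$, which was simplified by Mulmuley and Shah [14] and extended to planar graphs by Gajjar and Radhakrishnan [9]. From [9, 14] we take the idea of reading the parameter digit by digit while passing on a cost proportional to the digits already read. Their recursions use three copies of the preceding level. Ours uses two, which gives the exact exponent, and its costs can be produced by the gaps between points on a line.

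The planar bound rests on a different mechanism. For facilities chosen from prescribed sites, planar separators give an exact algorithm with exponent $O(\sqrt k)$ [2], and it is asked in [16] whether continuous planar $k$-means has such an algorithm. One might therefore expect the exponent $\sqrt k$ here. We exceed it by using a freely placed facility to couple three integers of very high precision. This bounds the number of solutions along a segment; it is not a lower bound on the time needed to solve one instance.

Section 2 gives the definitions, and Section 3 treats the line. Section 4 shows that certain mixed-integer quadratic problems are limits of Weber problems. This is applied to the plane in Section 5 and to higher dimensions in Section 6. Section 7 lists open questions.

## 2. Preliminaries

Norms are Euclidean. For a positive integer $R$, put $\mathbb Z_R=\{-R,\dots,R\}$.

### 2.1. The multi-source Weber problem

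Let $2\le k\le m$, $I=\{1,\dots,m\}$ and $J=\{1,\dots,k\}$. Given positive weights $s_i$ and data $a=(a^1,\dots,a^m)\in\mathbb R^{nm}$, the MWP is
$$\min\Big\{f(x,a):=\sum_{i\in I}s_i\min_{j\in J}\|a^i-x^j\|\ \Big|\ x=(x^1,\dots,x^k)\in\mathbb R^{nk}\Big\}.$$
As in [6], its optimal value is $v(a)$ and its global solution set is $\mathbf S(a)$.

An *allocation* is a partition $\pi$ of $I$ into at most $k$ classes. Its cost is
$$v_\pi(a)=\sum_{A\in\pi}\ \min_{u\in\mathbb R^n}\sum_{i\in A}s_i\|a^i-u\|.$$
Each $v_\pi$ is finite and convex, being a partial minimum of a jointly convex function, and $v=\min_\pi v_\pi$. We call $\pi$ *optimal* for $a$ if $v_\pi(a)=v(a)$.

**Remark 2.1.** If $x\in\mathbf S(a)$, every assignment of the demand points to nearest facilities gives an optimal allocation, and each $x^j$ solves the single-source problem of its class. Conversely, solving the single-source problems of an optimal allocation gives a global solution in which every point is assigned to a nearest facility.

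If the demand points are distinct, then an optimal allocation has exactly $k$ classes and its facilities are distinct. Otherwise a spare facility could be moved to a demand point not occupied by a facility, which would lower the cost.

### 2.2. Motions, jumps and parametric complexity

**Definition 2.2.** A *motion* is an affine map $a:[0,1]\to\mathbb R^{nm}$ such that $a^1(t),\dots,a^m(t)$ are pairwise distinct for every $t$. Its *complexity* is the least size of a set of allocations that contains an optimal one for every $a(t)$. The maximal complexity, over all motions and all positive weights, is denoted by $P_n(m,k)$.

Along a motion, the map $t\mapsto\mathbf S(a(t))$ is upper semicontinuous [6, Theorem 4.1]. We call $t\in(0,1)$ a *jump* if this map is not lower semicontinuous at $t$. This means that some open set meets $\mathbf S(a(t))$ but misses $\mathbf S(a(t'))$ for times $t'$ arbitrarily close to $t$.

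A standard count of Voronoi partitions gives a general upper bound.

**Proposition 2.3.** *One has $P_n(m,k)\le(100mk)^{nk+1}$.*

*Proof.* Assign each demand point to the nearest facility of least index. The resulting allocation is determined by the signs of the polynomials
$$\|a^i(t)-x^j\|^2-\|a^i(t)-x^l\|^2\qquad(i\in I,\ j<l).$$
They have degree at most two in the $\nu=nk+1$ variables $(x,t)$. By [13, Theorem 6.2.1], $M\ge\nu$ polynomials of degree at most $\Delta$ in $\nu\ge2$ variables have at most $(50\Delta M/\nu)^\nu$ sign patterns. Repeating polynomials, we may take $M=\nu mk$. Remark 2.1 completes the proof. □

## 3. Parametric complexity on the line

For $n=1$, the exponent of $m$ can be determined for every $k$.

**Theorem 3.1.** *Let $n=1$, $k\ge2$ and $L=\lceil\log_2k\rceil$.*

(a) *For any positive weights, every motion has complexity at most $(2m)^L$ and fewer than $(2m)^L$ jumps.*

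(b) *Suppose that $B:=\lfloor m/(28kL)\rfloor\ge1$. For unit weights, there is a motion with complexity at least $B^L$ and at least $B^L-1$ jumps.*

*In particular, $P_1(m,k)=\Theta(m^{\lceil\log_2k\rceil})$ for fixed $k$, and $\max_kP_1(m,k)=m^{\Theta(\log m)}$.*

*Proof.* A motion preserves the order of the points, so assume that $a^1(t)<\dots<a^m(t)$. By Remark 2.1, the classes of an optimal allocation are intervals $\{b_{l-1}+1,\dots,b_l\}$, with *cuts* $0=b_0<b_1<\dots<b_k=m$.

Let $\psi_t:[1,m]\to\mathbb R$ be the piecewise affine interpolation of $i\mapsto a^i(t)$. The weighted medians of a class are the image under $\psi_t$ of an interval with integer endpoints that does not depend on $t$. Hence every $v_\pi(a(t))$ is affine in $t$.

Apply $\psi_t^{-1}$ to each coordinate and put $\widetilde{\mathbf S}(t)=\psi_t^{-1}(\mathbf S(a(t)))$. This compact set is determined by the set of optimal allocations, so it takes finitely many values. Consequently,
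$$t\in(0,1)\text{ is a jump}\iff\widetilde{\mathbf S}\text{ is not constant near }t.\tag{3.1}$$

(a) Consider the least cost of dividing a given interval of indices into $k'$ nonempty intervals. It is a concave piecewise affine function of $t$. Let $p(k')$ be the largest number of pieces of such a function, so that $p(1)=1$.

Fix the middle cut, which has at most $m$ positions. The least cost is then a sum of two such functions, and hence the minimum of at most $p(\lceil k'/2\rceil)+p(\lfloor k'/2\rfloor)$ affine functions. Therefore
$$p(k')\le m\big(p(\lceil k'/2\rceil)+p(\lfloor k'/2\rfloor)\big),$$
and $p(k)\le(2m)^L$. An allocation that is optimal at an interior point of a piece of $v(a(\cdot))$ is optimal on the whole piece. With (3.1), this proves (a).

(b) We begin with a reduction.

**Claim 1.** *For unit weights, suppose that each of $N$ different allocations is the unique optimal one at some time. Then the motion has complexity at least $N$ and at least $N-1$ jumps.*

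Near such a time, $\widetilde{\mathbf S}$ is constant and consists of the permuted copies of one box. The centre of the box has the coordinates $(b_{l-1}+b_l+1)/2$, which determine the cuts. So $\widetilde{\mathbf S}$ differs at these $N$ times, and (3.1) gives a jump strictly between any two consecutive ones.

Next we construct an auxiliary integer problem. Put $R=(2L-1)B$. A *chain function* of length $\ell$ is a function of $(z_0,\dots,z_\ell)$ and $t$ of the form
$$\Phi(z,t)=\sum_{l=1}^{\ell}\Big[K_l(z_l-z_{l-1})^2+D_l(z_l^2-z_{l-1}^2)+G_l\,t\,(z_l-z_{l-1})\Big],\qquad K_l>|D_l|.$$
If $\Phi(z,t)$ is a chain function, so is $\Phi(-z,t)$. Write $\Delta z=(z_l-z_{l-1})_{l=1}^{\ell}$.

For a word $d=d_1\dots d_j$ with letters in $\{0,\dots,B-1\}$, set
$$q_d=\sum_{i=1}^jd_i(4B)^{-i},\qquad \Theta_d=\big[q_d,\ q_d+\tfrac14(4B)^{-j}\big].$$
Then $\Theta_{d\delta}\subset\Theta_d\subset[0,\frac14]$ for every letter $\delta$. Define $r(d)\in\mathbb Z^{2^j-1}$ recursively, starting from the empty vector for the empty word:
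$$r(d\delta)=\big(r(d),\ \delta,\ -r(d)\big).$$
The vector $r(d)$ determines $d$. The sum of its entries lies in $[0,B-1]$, and by induction its partial sums have absolute value at most $2jB$.

**Claim 2.** *For all $j\ge0$, $D\in\mathbb R$ and $M>0$, there is a chain function $\Phi$ of length $2^j-1$ with the following property. For each word $d$ of length $j$ and each $t\in\Theta_d$, there is a number $e(d,t)$ such that, for all $z\in\mathbb Z_R^{2^j}$,*
$$\Phi(z,t)-e(d,t)-Dq_dz_0\ \begin{cases}=0&\text{if }\Delta z=r(d),\\ \ge M&\text{otherwise.}\end{cases}$$

For $j=0$, take $\Phi=0$. Assume the claim for $j$, and let $D$ and $M$ be given. Put $\ell=2^j-1$ and
$$\omega=(4B)^{j+1},\quad D'=\frac D{2\omega},\quad K=2M+2|D'|(R+B)^2,\quad\bar\kappa=2K\omega+2|D'|B.$$
Let $\Phi^+$ and $\Phi^-$ be the functions of level $j$ for the parameter pairs $(-2K\omega,\,M)$ and $(D-2K\omega,\ M+\bar\kappa(2R+B))$, respectively. With $u=z_{\ell+1}-z_\ell$, define
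$$\Phi=\Phi^-(z_0,\dots,z_\ell,t)+\Big[Ku^2-2K\omega tu+D'(z_{\ell+1}^2-z_\ell^2)\Big]+\Phi^+(-z_{\ell+1},\dots,-z_{2\ell+1},t).$$
This is a chain function of length $2^{j+1}-1$. Fix $t\in\Theta_{d\delta}$. Below, "const" denotes numbers independent of $z$.

The last term equals $\text{const}+2K\omega q_dz_{\ell+1}$ if the increments of $(z_{\ell+1},\dots,z_{2\ell+1})$ are $-r(d)$. Otherwise it exceeds this value by at least $M$. Adding $2K\omega q_dz_{\ell+1}$ to the bracket gives
$$K(u^2-2\theta u)+D'(z_{\ell+1}^2-z_\ell^2)+2K\omega q_dz_\ell,\tag{3.2}$$
where $\theta=\omega(t-q_d)\in[\delta,\delta+\frac14]$. If $u=\delta$, then (3.2) equals $\text{const}+\kappa z_\ell$, where $\kappa=2K\omega q_d+2D'\delta$ satisfies $|\kappa|\le\bar\kappa$. If $u\ne\delta$, it exceeds that value by at least
$$K/2-|D'|(R+B)^2=M.$$

Let $\sigma$ be the sum of the entries of $r(d)$. If the increments of $(z_0,\dots,z_\ell)$ are $r(d)$, then $\kappa z_\ell=\kappa(z_0+\sigma)$. Otherwise $\kappa z_\ell\ge\kappa(z_0+\sigma)-\bar\kappa(2R+B)$, and the excess of $\Phi^-$ covers this loss with $M$ to spare. The total coefficient of $z_0$ is
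$$(D-2K\omega)q_d+\kappa=D(q_d+\delta/\omega)=Dq_{d\delta}.$$
This proves Claim 2.

Apply the claim with $j=L-1$, $D=2(4B)^L$ and $M=1$, and put
$$\Phi^*(z,t)=z_0^2-2(4B)^Ltz_0+\Phi(z,t),\qquad z\in\mathbb Z_R^{2^{L-1}}.\tag{3.3}$$
Let $t\in\Theta_{d\delta}$, where $d\delta$ has length $L$. Up to a constant, $\Phi^*$ is at least $z_0^2-2\theta z_0$ with $\theta\in[\delta,\delta+\frac14]$, and equality holds exactly when $\Delta z=r(d)$. So the unique minimizer is given by $z_0=\delta$ and $\Delta z=r(d)$; it lies in the box by the choice of $R$. Thus $\Phi^*$ has $B^L$ different unique minimizers as $t$ varies.

Since $2^{L-1}\le k-1$, we may add variables with cost $z_l^2$ and renumber all variables as $z_1,\dots,z_{k-1}$. The identity $(z'-z)^2=2z'^2+2z^2-(z+z')^2$ and the inequalities $K_l>|D_l|$ put the resulting function in the form
$$\sum_{l=1}^{k-1}\big(\alpha_lz_l^2+\eta_ltz_l\big)-\sum_{l=1}^{k-2}\beta_l(z_l+z_{l+1})^2,\qquad\alpha_l,\beta_l\ge0.\tag{3.4}$$

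It remains to produce (3.4) from demand points. Let $\gamma_i=a^{i+1}-a^i$. For unit weights, counting the points that cross each gap on their way to a median shows that the allocation with cuts $b$ costs
$$\sum_{i=1}^{m-1}\gamma_i\,\mathrm d(i,b),\qquad \mathrm d(i,b):=\min_{0\le l\le k}|i-b_l|.\tag{3.5}$$
Put $T=14R$, so that $kT\le m$. Call $b$ *confined* if $|b_l-lT|\le2R$ for $1\le l\le k-1$.

**Claim 3.** *The minimizers of $\Psi(b):=\sum_{l=1}^{k-1}\big[\mathrm d(lT-2R,b)+\mathrm d(lT+2R,b)\big]$ are exactly the confined $b$.*

The $k-1$ intervals $(lT-7R,\,lT+7R)$ are disjoint and contain neither $0$ nor $m$. If the $l$th interval contains no cut, the $l$th summand is at least $10R$. If it contains exactly one, the summand is at least $4R$, with equality exactly when that cut is within $2R$ of $lT$. There are at least as many intervals with no cut as with several cuts. Hence $\Psi\ge4R(k-1)$, with equality exactly for confined $b$.

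For $b_l=lT+2z_l$ with $z\in\mathbb Z_R^{k-1}$, direct summation over integers $p$ gives
$$\mathrm d(lT-2R,b)=2R+2z_l,\qquad\sum_{|p|\le R}\mathrm d(lT+2p,b)=2z_l^2+\text{const},$$
$$\sum_{|p|\le2R}\mathrm d(lT+7R+p,b)=-(z_l+z_{l+1})^2+(4R+1)(z_{l+1}-z_l)+\text{const}.$$
Give the gaps in these two sums the lengths $\alpha_l/2$ and $\beta_l$, respectively, and give all other gaps length zero. Then add suitable affine functions of $t$ to the gaps $\gamma_{lT-2R}$, so that for these $b$ the cost (3.5) equals (3.4) up to a function of $t$ alone.

Finally, add one large constant to all the gaps $\gamma_{lT\pm2R}$. For every $t\in[0,1]$, the gaps are now nonnegative and, by Claim 3, all minimizers of (3.5) are confined. Differences between costs of confined $b$ have not changed.

Consider a minimizer $b$ with an odd cut $b_l$, where $1\le l\le k-1$. Then $\gamma_{b_l}=0$, so (3.5) is concave in this cut on $[b_l-1,b_l+1]$. Both endpoints therefore give minimizers as well. Repeating the argument produces two different minimizers whose interior cuts are all even. This is impossible at a time when (3.4) has a unique minimizer.

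Thus (3.5) has $B^L$ different unique minimizers, at $B^L$ chosen times. They remain unique minimizers when a small positive constant is added to every gap. The gaps and $a^1=0$ then define a motion, and Claim 1 yields (b). The last assertion of the theorem follows by taking $k=\lfloor\sqrt m\rfloor$. □

The gaps in this construction have very different sizes. The next theorem shows that superpolynomial complexity does not depend on that feature.

**Theorem 3.2.** *Let $n=1$ and let all weights be $1$. For infinitely many $m$ there is a $k$ such that every neighbourhood of $(1,2,\dots,m)$ contains a motion whose complexity and number of jumps are both at least $m^{(\log_2m)/17}$.*

*Proof.* Take $\Phi^*$ from (3.3) with $L=j+1$, $B=2^j$ and $R=(2j+1)B$. Setting $z_{-1}=z_{2^j}=0$, write it as
$$\Phi^*(z,t)=\sum_{l=0}^{2^j}K_l(z_l-z_{l-1})^2+\sum_{l=0}^{2^j-1}U_l(z_l,t),$$
where $K_0=K_{2^j}=1$, every $K_l$ is positive, and every $U_l$ is affine in $t$. Put
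$$W=4R,\qquad k=(2^j+1)W,\qquad T=4k+2,\qquad m=kT.$$
We use $a^1=1$ and gaps $1+\varepsilon\gamma_i'(t)$, with $\gamma'_i$ affine and of arbitrary sign.

For $\varepsilon=0$, a class of $T+\delta$ consecutive points costs $T^2/4+T\delta/2+\lfloor\delta^2/4\rfloor$. So the optimal allocations are exactly those for which $u_l=b_l-lT$ is a *walk*: $u_0=u_k=0$, and all steps $u_l-u_{l-1}$ lie in $\{-1,0,1\}$. For small $\varepsilon>0$, the optimal allocations are the walks minimizing $\sum_i\gamma_i'(t)\,\mathrm d(i,b)$.

Let $i=lT+u$, where $1\le l\le k-1$ and $|u|\le k/2$. On a walk, the cut nearest to each of $i-1,i,i+1$ is $b_l$. Hence
$$\mathrm d(i-1,b)-2\,\mathrm d(i,b)+\mathrm d(i+1,b)$$
equals $2$ if $u_l=u$, and $0$ otherwise. By choosing the $\gamma_i'$, we can therefore give the walks any cost $\sum_lV_l(u_l,t)$ with the $V_l$ affine in $t$.

We impose two kinds of cost.

1. For $0\le l<2^j$, charge $U_l(z_l,t)$ if $u_{(l+1)W}=2z_l$ with $z_l\in\mathbb Z_R$, and a sufficiently large constant otherwise.
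2. For $0\le l\le2^j$ and $1\le p\le W$, charge $K_l(p-2R-\frac12)(u_{lW+p}-u_{lW+p-1})$.

Suppose that the $l$th block of $W$ steps rises by $2r$, where $|r|\le2R$. Its step prices increase strictly with $p$. The unique cheapest way to cross it is thus to take $2R+r$ upward steps, followed by $2R-r$ downward steps. This costs $K_l(r^2-4R^2)$.

Minimizing over walks therefore amounts to minimizing $\Phi^*$, and uniqueness is preserved. We obtain $2^{j(j+1)}$ uniquely optimal allocations for every small $\varepsilon>0$. Since $\log_2m=4j+O(\log j)$, Claim 1 proves the theorem. □

**Remark 3.3.** If only one point moves on the line, the slope of $v_\pi(a(\cdot))$ depends only on the class containing that point. The concave function $v(a(\cdot))$ then has at most $m^2$ pieces. We shall see that there is no such polynomial bound in the plane.

## 4. Quadratic models

From now on, $n\ge2$. In this section we describe the second-order behaviour of an MWP whose facilities are held near prescribed positions and compete for groups of light demand points.

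A *model* consists of symmetric positive definite $n\times n$ matrices $H_j$ $(j\in J)$, a finite set $C$, numbers $\lambda_c>0$, and vectors $\varphi_c=(\varphi_c^1,\dots,\varphi_c^k)\in\mathbb R^{nk}$ $(c\in C)$. We call $\varphi_c^j$ the *force* of $c$ on facility $j$. The *energy* of the model is
$$E(\xi,z)=\sum_{j\in J}\langle H_j\xi^j,\xi^j\rangle+\sum_{c\in C}\big(\lambda_cz_c^2-2z_c\langle\varphi_c,\xi\rangle\big),\qquad\xi\in\mathbb R^{nk},\ z\in\mathbb Z^C.$$
Put $F_j(z)=\sum_cz_c\varphi_c^j$. For fixed $z$, the energy has the unique minimizer $\xi^j=H_j^{-1}F_j(z)$, with value
$$Q(z)=\sum_{c\in C}\lambda_cz_c^2-\sum_{j\in J}\langle H_j^{-1}F_j(z),F_j(z)\rangle.\tag{4.1}$$

Let $y^1,\dots,y^k\in\mathbb R^n$ be distinct *base points*. A point $p$ is a *witness* for a pair $j\ne l$ if
$$\|p-y^j\|=\|p-y^l\|<\|p-y^q\|\qquad(q\ne j,l).$$
With $u_j=(p-y^j)/\|p-y^j\|$ and $u_l$ defined likewise, put $\omega_p(\xi)=\langle u_j,\xi^j\rangle-\langle u_l,\xi^l\rangle$.

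Call a symmetric matrix $H$ *admissible* if all its eigenvalues are less than $\operatorname{tr}H/(n-1)$. This is an open condition. It holds for positive multiples of the identity and, when $n=2$, for all positive definite matrices.

**Definition 4.1.** A model is *geometric* if every $H_j$ is admissible and, for some base points, there are distinct witnesses $p_c$ and numbers $\mu_c\ne0$ such that $\langle\varphi_c,\xi\rangle=\mu_c\omega_{p_c}(\xi)$ for all $c$ and $\xi$.

We say that a function $w$ of one variable has *$N$ wells* if there are points $\tau_0<t_1<\tau_1<\dots<t_N<\tau_N$ with
$$\max_iw(t_i)<\min_iw(\tau_i).\tag{4.2}$$
A continuous function with $N$ wells has a local minimizer in each interval $(\tau_{i-1},\tau_i)$.

**Theorem 4.2.** *Consider a model that is geometric, or is a limit of geometric models differing from it only in the forces. Let $B\ge1$ be an integer. Suppose that $E\ge0$ on $\mathbb R^{nk}\times\mathbb Z_B^C$, and that $\xi^1$ takes at least $N$ values on the zeros of $E$ in this set. Then, for every*
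$$m\ge2nk+2+2B|C|,$$
*there are positive weights and a motion of $m$ demand points, only one of which moves, such that $v(a(\cdot))$ has $N$ wells. This motion has complexity at least $N$ and at least $N-1$ jumps.*

*Proof.* The zero set is finite, since $z$ determines $\xi$ on it. Choose a unit vector $e$ such that $\langle e,\xi^1\rangle$ takes at least $N$ values there. Choose a unit vector $e'\perp e$, and let $\Pi$ be the orthogonal projection onto the hyperplane orthogonal to $e'$. Take $\eta>0$ so small that
$$H_1':=H_1-\eta(2\Pi-ee^{\top})$$
is admissible, and put $H_j'=H_j$ for $j>1$. Define
$$w(t)=\min\big\{E(\xi,z)+\eta(\langle e,\xi^1\rangle-t)^2\ \big|\ \xi\in\mathbb R^{nk},\ z\in\mathbb Z_B^C\big\}.$$

This function is nonnegative and has finitely many zeros, at least $N$ of them. Hence it satisfies (4.2) for suitable $t_i$ and $\tau_i$. For fixed $t$, the value $w(t)$ is a minimum of finitely many continuous functions of the forces. We may therefore pass to a geometric model for which (4.2) still holds. The assumption $E\ge0$ will not be used again. Replacing $z_c$ by $-z_c$ where necessary, assume that all $\mu_c$ are positive.

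We let $t$ range over $[\tau_0,\tau_N]$, which can be rescaled to $[0,1]$. The instance depends on a small number $\rho>0$, fixed below, and on $\varepsilon\to0$. We evaluate its objective at $x=y+\varepsilon\xi$. All expansions are uniform in $t$ and in bounded $\xi$, and "const" denotes numbers independent of $\xi$ and $t$.

*Light points.* Let $\theta$ run through $\pm\frac12,\dots,\pm(B-\frac12)$. The successive increments of $z\mapsto\lambda z^2-2zs$ on $\mathbb Z_B$ are the increasing numbers $2(\lambda\theta-s)$. Therefore
$$\min_{z\in\mathbb Z_B}(\lambda z^2-2zs)=\lambda B^2+2Bs+2\sum_\theta\min\{\lambda\theta-s,0\}.\tag{4.3}$$
Let $p_c$ be a witness for $j,l$. As $u_j\ne u_l$, there is a vector $d_c$ with $\langle u_j-u_l,d_c\rangle=1$. For each $\theta$, put a demand point of weight $2\varepsilon\mu_c/\rho$ at
$$p_c+\varepsilon(\lambda_c\theta/\mu_c)\,d_c .$$
Its distance to the nearest facility is
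$$\text{const}+\varepsilon\big(\min\{\lambda_c\theta/\mu_c-\omega_{p_c}(\xi),\,0\}-\langle u_l,\xi^l\rangle\big)+O(\varepsilon^2).$$
By (4.3), these $2B|C|$ points together cost
$$\text{const}+\frac{\varepsilon^2}\rho\Big(\sum_c\min_{z_c\in\mathbb Z_B}\big(\lambda_cz_c^2-2z_c\langle\varphi_c,\xi\rangle\big)+\langle g,\xi\rangle\Big)+O(\varepsilon^3),\tag{4.4}$$
where $g\in\mathbb R^{nk}$ depends only on the model.

*Anchors.* Let $e_{j1},\dots,e_{jn}$ be orthonormal eigenvectors of $H_j'$, with eigenvalues $h_{jr}$. The numbers $\beta_{jr}=\operatorname{tr}H_j'/(n-1)-h_{jr}$ are positive, and
$$\sum_{r=1}^n\beta_{jr}\big(\|\zeta\|^2-\langle e_{jr},\zeta\rangle^2\big)=\langle H_j'\zeta,\zeta\rangle .$$
In particular, $H'_j$ is positive definite. Define $\sigma^j$ by $2H_j'\sigma^j=g^j$, and put demand points of weight $\beta_{jr}$ at $y^j+\varepsilon\sigma^j\pm\rho e_{jr}$. For a unit vector $u$,
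$$\|\rho u-\varepsilon\zeta\|=\rho-\varepsilon\langle u,\zeta\rangle+\frac{\varepsilon^2}{2\rho}\big(\|\zeta\|^2-\langle u,\zeta\rangle^2\big)+O(\varepsilon^3).$$
So these $2nk$ points cost
$$\text{const}+\frac{\varepsilon^2}\rho\Big(\sum_j\langle H_j'\xi^j,\xi^j\rangle-\langle g,\xi\rangle\Big)+O(\varepsilon^3).\tag{4.5}$$

Add two more anchors, each of weight $4\eta$, at $y^1-2\rho e'$ and $y^1+2\rho e'+\varepsilon te$. The latter is the only moving point. These two cost
$$\text{const}+\frac{\varepsilon^2}\rho\,\eta\Big(2\|\Pi\xi^1\|^2-\langle e,\xi^1\rangle^2+(\langle e,\xi^1\rangle-t)^2\Big)+O(\varepsilon^3).\tag{4.6}$$
If further demand points are required, give them weight $\varepsilon^3$ and fixed distinct positions away from all the preceding points and the base points.

Adding (4.4)–(4.6), we obtain
$$f(y+\varepsilon\xi,a(t))=\text{const}+\frac{\varepsilon^2}\rho\Big(\min_{z\in\mathbb Z_B^C}E(\xi,z)+\eta(\langle e,\xi^1\rangle-t)^2\Big)+O(\varepsilon^3).\tag{4.7}$$

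**Claim 4.** *If $\rho$ is small enough, then every global solution satisfies $\|x-y\|=O(\varepsilon)$ after its facilities are renumbered, uniformly in $t$.*

Let $f_0(x)$ be the cost of the anchors at $\varepsilon=0$. Their weights do not depend on $\rho$, so $f_0(y)=C_0\rho$ for a constant $C_0$. Any $x$ with $f_0(x)\le2C_0\rho$ has a facility within $C_1\rho$ of every $y^j$, where $C_1$ is independent of $\rho$.

Fix $\rho$ so small that these $k$ facilities must be different, that each anchor is strictly nearest to the facility at its own base point, and that no witness lies within $3\rho$ of a base point. After renumbering, $f_0(x)$ is a sum of $k$ convex single-source objectives. The $j$th has zero gradient and a positive definite Hessian at $y^j$, so $y^j$ is its unique minimizer.

A global solution of the full problem satisfies $f_0(x)\le f_0(y)+O(\varepsilon)$. It therefore tends to $y$ as $\varepsilon\to0$, uniformly in $t$. In a fixed neighbourhood of $y$, the cost of the anchors is smooth and uniformly strongly convex, and its gradient at $y$ is $O(\varepsilon)$. The cost of the other points has Lipschitz constant $O(\varepsilon)$. Comparing $x$ with $y$ gives $\|x-y\|^2\le O(\varepsilon)\|x-y\|$, which proves Claim 4.

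By Claim 4 and (4.7),
$$v(a(t))=\text{const}+\frac{\varepsilon^2}\rho\,w(t)+O(\varepsilon^3).$$
Fix $\varepsilon$ so small that $v(a(\cdot))$ satisfies (4.2), the demand points are distinct, and no facility of a global solution is at a demand point, for any $t$.

If an allocation $\pi$ were optimal at both $t_i$ and $t_{i'}$ with $i<i'$, convexity would give
$$v(a(\tau_i))\le v_\pi(a(\tau_i))\le\max\{v(a(t_i)),v(a(t_{i'}))\}.$$
This contradicts (4.2). Hence the complexity is at least $N$.

To find the jumps, note first that in a global solution each demand point has a unique nearest facility (compare [5]). Indeed, if $a^i$ were tied between $x^j$ and another facility, then by Remark 2.1 the point $x^j$ would solve its single-source problem both with and without $a^i$. Both objectives are differentiable at $x^j$, but their gradients differ by a vector of length $s_i$. This is impossible.

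Now let $\pi$ be optimal at $t_i$, where $i<N$. Let $[t_i,t^*]$ be the largest interval starting at $t_i$ on which $\pi$ is optimal, so that $t^*<t_{i+1}$. Take $x\in\mathbf S(a(t^*))$ inducing $\pi$. Since there are no ties, all facility systems near $x$ induce $\pi$ at times near $t^*$. Lower semicontinuity at $t^*$ would thus keep $\pi$ optimal beyond $t^*$. So each of the $N-1$ intervals $[t_i,t_{i+1})$ contains a jump. □

## 5. Parametric complexity in the plane

In a planar geometric model, only facilities with adjacent Voronoi cells interact. We overcome this restriction by a recursion that replaces one integer variable by three variables with half as many digits. The count is the same as in Karatsuba multiplication, and it gives the exponent $\log_32=0.6309\ldots$

**Theorem 5.1.** *Let $n=2$, $k\ge22$ and $m\ge28k$. Put*
$$h=\lfloor\log_3(k/22)\rfloor,\qquad N=\Big\lfloor\frac m{14k}\Big\rfloor^{2^h},$$
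*so that $2^h\ge(k/66)^{\log_32}$. There are positive weights and a motion with only one moving demand point for which $v(a(\cdot))$ has $N$ wells, the complexity is at least $N$, and there are at least $N-1$ jumps. For $k=\lfloor m/28\rfloor$ and $m\to\infty$, one has $N=2^{\Omega(m^{\log_32})}$.*

*Proof.* Put $D=\lfloor m/(14k)\rfloor$ and $B_i=4D^{2^{h-i}}$ for $0\le i\le h$. Let $G_0$ be a triangle. Obtain the plane graph $G_{i+1}$ from $G_i$ by inserting a vertex in every bounded face and joining it to the three vertices of that face. Then $G_i$ has $3^i$ bounded faces and $3+(3^i-1)/2$ vertices.

A *model on $G_i$* has the vertices of $G_i$ as facilities and its bounded faces as the set $C$. All its matrices $H_j$ are the identity, and each face exerts forces only on its own vertices. Facility $1$ is a vertex of $G_0$.

**Claim 5.** *For $0\le i\le h$ and every positive integer $R$, there is a model on $G_i$ such that*

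(i) *$Q\ge0$ on $\mathbb Z_R^C$;*

(ii) *$Q$ vanishes at $N$ points of $\mathbb Z_{B_i}^C$ at which $F_1$ takes different values.*

For $i=0$, let the only face have $\lambda=1$, and let it exert a unit force on facility $1$ and no other force. Then $Q\equiv0$, and both assertions hold.

To pass from $i$ to $i+1$, put $\beta=2D^{2^{h-i-1}}$. Thus $\beta^2=B_i$ and $2\beta=B_{i+1}$. Start from a model on $G_i$ given by the claim with $(1+\beta)R$ in place of $R$. Put $\alpha=(0,1,\beta)$ and $\mathbf 1=(1,1,1)$, and let $\Lambda>0$.

Consider a face $c$ with vertices $j_1,j_2,j_3$. It is divided into faces $c_1,c_2,c_3$, numbered so that $c_r$ does not contain $j_r$. Write $\zeta_c\in\mathbb Z^3$ for their variables. Let $c_r$ exert the force $(\alpha_r-\alpha_q)\varphi_c^{j_q}$ on $j_q$. This force is zero for $q=r$, as required. The three faces together contribute
$$\big(\langle\alpha,\zeta_c\rangle-\alpha_q\langle\mathbf 1,\zeta_c\rangle\big)\varphi_c^{j_q}\tag{5.1}$$
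to $F_{j_q}$.

Let $\lambda'>0$ be the largest eigenvalue of the $3\times3$ matrix
$$A=\lambda_c\alpha\alpha^\top+\Lambda\mathbf 1\mathbf 1^\top .$$
The matrix $\lambda'\,\mathrm{Id}-A$ is positive semidefinite and has rank at most two. It is therefore the Gram matrix of three vectors in $\mathbb R^2$. Take these as the forces of $c_1,c_2,c_3$ on the inserted vertex, and put $\lambda_{c_r}=\lambda'$. The terms of (4.1) belonging to these three variables and to the inserted vertex add up to
$$\langle A\zeta_c,\zeta_c\rangle=\lambda_c\langle\alpha,\zeta_c\rangle^2+\Lambda\langle\mathbf 1,\zeta_c\rangle^2.\tag{5.2}$$

After this is done in every face, the new function (4.1) has the form
$$\widetilde Q(\zeta)+\Lambda\sum_c\langle\mathbf 1,\zeta_c\rangle^2,$$
where $\widetilde Q$ does not depend on $\Lambda$. Suppose that all $\langle\mathbf 1,\zeta_c\rangle$ vanish, and put $z_c=\langle\alpha,\zeta_c\rangle$. By (5.1) and (5.2), $\widetilde Q(\zeta)$ and the new value of $F_1$ equal the old values $Q(z)$ and $F_1(z)$. If the entries of $\zeta$ lie in $\mathbb Z_R$, then $|z_c|\le(1+\beta)R$, so $\widetilde Q(\zeta)\ge0$. At all other integer points of this finite box, the sum multiplying $\Lambda$ is at least $1$. Hence (i) holds for large $\Lambda$.

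Every integer of absolute value at most $\beta^2$ can be written as $p+\beta q$ with $p,q\in\mathbb Z_\beta$. It is represented by $\zeta_c=(-p-q,\,p,\,q)\in\mathbb Z_{2\beta}^3$. This gives (ii) and proves Claim 5.

Take the model on $G_h$ with $R=B:=B_h=4D$, and call its facilities *old*. We convert it into a geometric model.

**Claim 6.** *There is a geometric model with at most $22\cdot3^h$ facilities and at most $24\cdot3^h$ variables such that $Q\ge0$ on $\mathbb Z_B^C$, the matrix $H_1$ is the identity, and $F_1$ takes at least $N$ values on the zeros of $Q$ in $\mathbb Z_B^C$.*

Form a simple planar graph from the vertices of $G_h$ as follows. Put a vertex $o_c$ in each bounded face $c$, and join it to each of the three vertices of $c$ by two internally disjoint paths of length two. By Koebe's theorem [15, Chapter 8], the vertices of a finite simple planar graph can be represented by closed discs with disjoint interiors, two discs being tangent exactly when their vertices are adjacent.

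Take as base points the centres of these discs and their points of tangency. A *link* is a pair consisting of the centre of a disc and a point of tangency on its boundary. Each face $c$ contributes $19$ *new* facilities and $24$ links. These form six paths of four links each, two from $o_c$ to every vertex of $c$. There are at most $22\cdot3^h$ facilities in total.

The closed disc having a link as diameter lies in one of the packed discs and meets its boundary only at the given point of tangency. It contains no other base point. Hence the midpoint of the link is a witness for its endpoints, and so are all nearby points on the bisector. Choose one witness for each link so that, at every base point, the directions to the witnesses of its links are pairwise nonparallel.

Each link gets an integer variable, and its forces are determined by a number $\mu$ as in Definition 4.1. Choose these numbers as follows.

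- The two links of $c$ that end at an old facility $j$ have independent directions there. Choose their numbers so that their forces on $j$ add up to $\varphi_c^j$. Discard such a link if its number is zero.
- For the six links at $o_c$, choose $\mu=\pm1$ so that their forces on $o_c$ lie in an open half-plane bounded by a line through the origin.
- For all other links, take $\mu=1$.

At any new facility, the forces $g_1,\dots,g_d$ of its links now satisfy $\langle\nu,g_p\rangle>0$ for some vector $\nu$. At $o_c$ this holds by construction, and elsewhere the forces are linearly independent. For small $\kappa>0$, the positive definite matrix $M=\nu\nu^\top+\kappa\,\mathrm{Id}$ satisfies
$$m_{pq}:=\langle Mg_p,g_q\rangle>0\qquad\text{for all }p,q.$$
Give this facility the matrix $(\Lambda M)^{-1}$, which is admissible because $n=2$. If $\zeta_1,\dots,\zeta_d$ are the variables of its links, its term in (4.1) is
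$$-\Lambda\sum_{p,q}m_{pq}\zeta_p\zeta_q=-\Lambda\sum_p\Big(\sum_qm_{pq}\Big)\zeta_p^2+\Lambda\sum_{p<q}m_{pq}(\zeta_p-\zeta_q)^2.\tag{5.3}$$

Choose the coefficients $\lambda$ of the links to cancel the first sums on the right of (5.3), over all new facilities. They are positive, since every link has a new endpoint. Then, for each face $c$, add $\lambda_c$ to the coefficient of one link at $o_c$.

The new function (4.1) is $\widetilde Q+\Lambda Y$, where $\widetilde Q$ and $Y\ge0$ do not depend on $\Lambda$. The links of a face are connected through its new facilities. So $Y$ vanishes exactly when, for every $c$, all links of $c$ carry a common value $z_c$. In that case $\widetilde Q$ and $F_1$ take the old values $Q(z)$ and $F_1(z)$. Taking $\Lambda$ large proves Claim 6.

Since $22\cdot3^h\le k$, we can reach exactly $k$ facilities by adding distant base points with identity matrices and no forces. By (4.1), the model satisfies the assumptions of Theorem 4.2. The number of demand points required there is at most
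$$4k+2+192D\cdot3^h\le4k+2+9Dk\le14Dk\le m.$$
The theorem follows. □

## 6. Parametric complexity in dimension at least three

For $n\ge3$, all pairs of Voronoi cells can be adjacent. The classical example uses points on the moment curve, which also appears in the hardness proofs of [2]. This allows a direct construction whose exponent has the largest possible order.

**Theorem 6.1.** *Let $n\ge3$, $k\ge2$ and $m\ge2nk^2$, and put*
$$N=\Big\lfloor\frac m{nk^2}\Big\rfloor^{(n-2)(k-1)}.$$
*There are positive weights and a motion with only one moving demand point for which $v(a(\cdot))$ has $N$ wells, the complexity is at least $N$, and there are at least $N-1$ jumps. Consequently, $N\le P_n(m,k)\le(100mk)^{nk+1}$.*

*Proof.* Put $B=\lfloor m/(nk^2)\rfloor-1\ge1$ and $\mathcal R=\{1,\dots,n\}\setminus\{1,3\}$. Let $h_1,\dots,h_k$ be positive numbers with sum $1$ such that $h_j$ is proportional to $(B+1)^j$. Consider the model with variables $z_{jlr}$, for $j<l$ and $r\in\mathcal R$, and with energy
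$$E(\xi,z)=\sum_jh_j\|\xi^j\|^2+\sum_{r\in\mathcal R}\sum_{j<l}h_jh_l\big(z_{jlr}^2-2z_{jlr}(\xi^j_r-\xi^l_r)\big).$$
The identity $\sum_jh_ju_j^2=(\sum_jh_ju_j)^2+\sum_{j<l}h_jh_l(u_j-u_l)^2$ gives
$$E=\sum_{r\in\mathcal R}\Big[\Big(\sum_jh_j\xi_r^j\Big)^2+\sum_{j<l}h_jh_l\big(z_{jlr}-\xi_r^j+\xi_r^l\big)^2\Big]+\sum_jh_j\big((\xi_1^j)^2+(\xi_3^j)^2\big).$$
Thus $E\ge0$.

Choose arbitrary digits $d_{jr}\in\{0,\dots,B\}$ for $j\ge2$ and $r\in\mathcal R$, and put $d_{1r}=0$. Then $E$ vanishes at
$$\xi_r^j=d_{jr}-\sum_lh_ld_{lr}\quad(r\in\mathcal R),\qquad\xi_1^j=\xi_3^j=0,\qquad z_{jlr}=d_{jr}-d_{lr}\in\mathbb Z_B .$$
By uniqueness of expansions in base $B+1$, the vector $\xi^1$ determines all the digits. It therefore takes at least $N$ values on the zeros of $E$.

**Claim 7.** *This model is a limit of geometric models that differ from it only in the forces.*

Its matrices are positive multiples of the identity, and hence admissible. Let
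$$\gamma(s)=(s,s^2,s^3,0,\dots,0),\qquad y^j=\gamma(j\delta),$$
where $\delta>0$ is small. For $j<l$, polynomial division gives
$$s^4+s^6=(s-j\delta)^2(s-l\delta)^2q(s)+g_0+g_1s+g_2s^2+g_3s^3 .$$
As $\delta\to0$, the coefficients of the monic quadratic $q$ tend to those of $s^2+1$, and all $g_i$ tend to $0$. In particular, $q$ is positive for small $\delta$. For any point
$$p=\big(g_1/2,\ (1+g_2)/2,\ g_3/2,\ p_4,\dots,p_n\big),$$
one has
$$\|\gamma(s)-p\|^2=(s-j\delta)^2(s-l\delta)^2q(s)+g_0+\|p\|^2 .$$
So $p$ is a witness for $j,l$.

For $r=2$, take $p_4=\dots=p_n=0$. For $r\ge4$, take $p_r=1/\delta$ and let the other free coordinates be zero. In each case, both unit vectors $u_j$ and $u_l$ tend to the $r$th coordinate vector. Hence the form $\omega_p$ tends to $\xi\mapsto\xi_r^j-\xi_r^l$. All these witnesses are distinct. Taking $\mu_{jlr}=h_jh_l$ proves Claim 7.

The number of demand points required by Theorem 4.2 is
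$$2nk+2+B(n-2)k(k-1)\le(B+1)nk^2\le m.$$
That theorem and Proposition 2.3 complete the proof. □

## 7. Conclusions

Along a segment of pairwise distinct data, the optimal value of the MWP is Lipschitz and the global solution map is upper semicontinuous. Nevertheless, the optimal allocation can change very often. For fixed $k\ge2$, the worst-case exponent of $m$ is exactly $\lceil\log_2k\rceil$ on the line. With arbitrary positive weights, it is of order $nk$ in dimension $n\ge3$, and it grows at least like $k^{\log_32}$ in the plane. The following questions remain open.

(Q1) *What is the correct order of the exponent in the plane?* Our results place it between $k^{\log_32}$ and $k$.

(Q2) *Do the lower bounds of Theorems 5.1 and 6.1 hold, up to constants, for unit weights?* The proof of Theorem 4.2 uses weights of very different sizes.

(Q3) *For fixed $n\ge2$ and $k$, is the number of jumps bounded by a polynomial in $m$?* Proposition 2.3 bounds the number of allocations, but not the number of times that an allocation can return.
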